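\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,enumitem,booktabs}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\LL}{\mathcal L}
\newcommand{\EE}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\av}[1]{\langle #1\rangle}

\title{\LARGE\bf The Price of a Quadratic Stability Criterion for Parallel Server Systems with Routing Failures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To stabilize shortest-queue routing under failures, Xie, Wang and Jin require the protecting policy to satisfy a quadratic drift criterion at every state. We determine what this requirement costs. Fix $n$ exponential servers of rate $\mu$ and a Poisson arrival rate $\lambda<n\mu$, and suppose that unprotected faults favor a unique queue and overload it. Under the criterion, protecting within $\varepsilon$ of the minimum frequency takes a mean backlog of $\Theta(\varepsilon^{-\mu/\lambda})$, whereas stability alone takes $\Theta(\log(1/\varepsilon))$. For an initially empty system with protection cost $c_b$ and discount rate below an explicit multiple of $1/c_b$, the corresponding excess costs are $\Theta(c_b^{\mu/(\lambda+\mu)})$ and $\Theta(\log c_b)$. A polynomial loss persists for every fixed positive homogeneous $C^2$ Lyapunov function. For discount rates above another explicit multiple of $1/c_b$, the constrained optimal policy is itself unstable, and it is recurrent exactly when $\lambda\le2\mu$. These results also hold against an attacker who overloads the longest queue with a constant attacking probability.
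\end{abstract}

\section{Introduction}

Dynamic routing in road networks, production lines and server farms depends on instructions that can be lost or forged. Xie, Wang and Jin (2023) model an operator who can pay to secure each instruction and who weighs this payment against congestion. A policy that minimizes the discounted cost need not be stable. They therefore use the quadratic Lyapunov function to derive a lower bound on the protecting probability at each state, and optimize subject to that bound. They call the solution the \emph{stability-constrained optimal policy}, and list its analysis first among their open directions.

The constraint looks inexpensive. When faults overload a queue, stability requires a long-run protecting frequency above a certain value $b_0$, and the criterion admits every constant protecting probability above $b_0$. Any loss is thus invisible at first order. This leads to two questions:
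\begin{enumerate}[label=(\roman*)]
\item \emph{How much congestion does the criterion add to that of the best stable policy?}
\item \emph{Does the criterion still deliver stability when the optimizer presses against it?}
\end{enumerate}
Both answers are governed by the offered load $d=\lambda/\mu$, which acts as a dimension. We show that under the criterion, the stationary probability of having at most $R$ jobs is at most a constant times $R^d$ times the probability of having none. An empty system wastes the capacity of the overloaded server, and that waste must be paid for by extra protection. If faults favor a unique queue, the resulting bound is tight: a protecting frequency of $b_0+\varepsilon$ costs a backlog of order $\varepsilon^{-1/d}$. In the same setting, the boundary between recurrence and transience lies at $d=2$, as for a random walk.

Our work draws on two literatures: cost--delay trade-offs and Markov chains with vanishing drift. In the first, Berry and Gallager (2002) found a square-root law and Neely (2006) a logarithmic one. Qu and Varma (2026) show that a single queue with controlled arrivals has a trade-off of order $1/\varepsilon$, $1/\sqrt\varepsilon$ or $\log(1/\varepsilon)$, depending on the available arrival rates and the curvature of the reward. Our logarithmic benchmark adapts the two-rate policies of this literature. The load-dependent exponent is, to our knowledge, new, and it comes from the constraint rather than the reward. In the second literature, Lamperti (1960) classified chains whose drift is inversely proportional to their position, and Georgiou and Wade (2014) added a finite modulating state. Those results do not cover our lower bound, which must hold for every admissible policy, including policies that keep several queues long. Stability-constrained decision processes are studied by Zanon et al.\ (2022). Later work on the present model (Zhan and Jin, 2024, 2025) concerns learning the equilibrium. We know of no earlier bound on the optimality gap of the constrained policy.

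Our proofs use Lamperti-type test functions (see Menshikov et al., 2016), with a correction term in the manner of the perturbed test function method (Kushner, 1984). The main observation is that a single explicit cubic correction works for all routing rules at once.

\textbf{Our contributions}, all for a fixed system in which unprotected failures overload a queue, are the following:
\begin{itemize}
\item \textbf{Lower bounds:} We prove the bound $\Omega(\varepsilon^{-\mu/\lambda})$ and its counterpart for small discount rates. Waiving the criterion on a fixed finite set does not change the exponent. Every other fixed positive homogeneous $C^2$ Lyapunov function also gives a polynomial loss.
\item \textbf{Constructions:} When the favored queue is unique, we give a policy that attains the bound, and a stable policy with logarithmic backlog. When it is not unique, we show that the criterion loses only a constant factor.
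\item \textbf{Instability:} When the favored queue is unique, the criterion does not imply stability without a uniform margin. For a fixed discount rate and sufficiently expensive protection, the constrained optimal policy is unstable.
\end{itemize}

Section~\ref{sec:model} sets up the model. Section~\ref{sec:rel} treats random faults, and Section~\ref{sec:sec} treats an attacker with a constant attacking probability. Section~\ref{sec:end} concludes.

\section{Queuing model and drift criterion}\label{sec:model}

\subsection{Parallel server system}
There are $n\ge2$ exponential servers of rate $\mu$, each with its own queue, and jobs arrive in a Poisson stream of rate $\lambda$. Throughout, $d:=\lambda/\mu\in(1,n)$. For a state $x\in\mathbb Z_{\ge0}^n$, let $|x|=\sum_ix_i$. A \emph{routing rule} specifies rates $\lambda_i(x)\ge0$ with sum $\lambda$. The queue length process $X(t)$ then has generator
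\[
\LL f(x)=\sum_i\lambda_i(x)\big(f(x+e_i)-f(x)\big)+\mu\sum_{i:x_i>0}\big(f(x-e_i)-f(x)\big).
\]
Unless stated otherwise, $X(0)=0$. The system is \emph{stable} if $\limsup_{t\to\infty}t^{-1}\int_0^t\mathbb E|X(s)|\,ds<\infty$. Since $0$ is reachable from every state, this is equivalent to the existence of a stationary distribution with finite mean. Recurrence and transience refer to the state $0$.

For a discount rate $\gamma>0$, let $\nu(x)=\gamma\int_0^\infty e^{-\gamma t}\,\mathbb P(X(t)=x)\,dt$. For $\gamma=0$ and a stable system, let $\nu$ be the stationary distribution. Write $\av f=\sum_x\nu(x)f(x)$, and call $N=\av{|x|}$ the \emph{backlog}. We use three standard facts (see Meyn and Tweedie, 1993):
\begin{itemize}
\item \textbf{Balance:} If $\av{|f|}<\infty$, then $\av{\LL f}=\gamma(\av f-f(0))$.
\item \textbf{Comparison:} If $f,g\ge0$ and $\LL f\le K-g$, then $\av g\le K+\gamma f(0)$. If also $\liminf_{|x|\to\infty}g(x)/|x|>0$, then the system is stable.
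\item \textbf{Recurrence:} If $f(x)\to\infty$ as $|x|\to\infty$ and $\LL f\le0$ outside a finite set, then the system is recurrent.
\end{itemize}

\subsection{Reliability and security failures}
In the \emph{reliability} setting, an instruction is faulty with probability $a\in(0,1]$. A policy protects an arrival at state $x$ with probability $b(x)$, at cost rate $c_bb(x)$. An unprotected fault sends the job to queue $i$ with probability $p_i$, where we label the queues so that $p_1\ge\dots\ge p_n$. All other jobs join a shortest queue. Thus
\[
\lambda_i(x)=\lambda\big(u(x)p_i+(1-u(x))s_i(x)\big),\qquad u(x):=a(1-b(x))\in[0,a],
\]
where $s(x)$ is the uniform distribution on the shortest queues. We describe policies by $b$ or by $u$, as convenient. We assume that faults overload queue~1:
\begin{equation}\label{eq:over}
\omega:=a\lambda p_1>\mu .
\end{equation}
The critical values of $b$ and $u$ are $b_0=1-\mu/\omega$ and $u_0=\mu/(\lambda p_1)$.

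In the \emph{security} setting, the attacker attacks with a constant probability $a$, and an undefended attack sends the job to a uniformly chosen longest queue. The attacking cost is then a constant, which we omit.

\subsection{Certified policies and excess cost}
The \emph{slack} of a routing rule is $S(x)=\mu|x|-\sum_i\lambda_i(x)x_i$. It satisfies $-\lambda|x|\le S(x)\le\mu|x|$. In the reliability setting,
\begin{equation}\label{eq:S}
S(x)=\mu|x|-\lambda x_{\min}-\lambda u(x)\Big(\sum_ip_ix_i-x_{\min}\Big).
\end{equation}
After clearing denominators, the criteria in Theorems~1 and~3 of Xie et al.\ (2023) both say that $S(x)>0$ for $x\neq0$. Their algorithm for the constrained problem allows equality.

\begin{defn}[Certified policy]
A policy is certified if $S\ge0$ everywhere. It has a positive margin if $\inf_{x\ne0}S(x)/|x|>0$. For $\gamma>0$, a stability-constrained optimal policy is a certified policy that minimizes
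\[
J(x;b)=\mathbb E_x\int_0^\infty e^{-\gamma t}\big(|X(t)|+c_bb(X(t))\big)\,dt
\]
among certified policies, for every $x$.
\end{defn}

We measure performance by the \emph{excess cost}
\[
\EE=N+c_b(\av b-b_0).
\]
For $\gamma>0$ this equals $\gamma J(0;b)-c_bb_0$. For $\gamma=0$ it is the long-run average cost minus $c_bb_0$, and it is infinite for unstable policies. We fix $\eta\in(0,1)$ and study $\EE$ in the range
\begin{equation}\label{eq:range}
c_b\ge2,\qquad 0\le\gamma\le\eta\,\omega/c_b .
\end{equation}
The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\Theta(\cdot)$, depend only on $n,\lambda,\mu,a,p,\eta$ unless we say otherwise. They may change from line to line.

\section{Certified protection against reliability failures}\label{sec:rel}

We examine the criterion from two sides, cost and stability. Assumption~\eqref{eq:over} is in force throughout.

\begin{thm}[Cost of the criterion]\label{thm:cost}
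For a class of policies, let $N^*(\varepsilon)$ be the infimum of the stationary backlog over its stable members with stationary protecting frequency at most $b_0+\varepsilon$. Let $\EE^*$ be the infimum of $\EE$ over the class. Uniformly for $\varepsilon\in(0,\frac12]$ and for $(c_b,\gamma)$ satisfying \eqref{eq:range}:
\begin{center}\upshape
\begin{tabular}{lllll}
\toprule
 & Faults & Policies & $N^*(\varepsilon)$ & $\EE^*$\\
\midrule
(i) & $p_1>p_2$ & certified & $\Theta(\varepsilon^{-\mu/\lambda})$ & $\Theta\big(c_b^{\mu/(\lambda+\mu)}\big)$\\
(ii) & $p_1>p_2$ & all & $\Theta(\log(1/\varepsilon))$ & $\Theta(\log c_b)$\\
(iii) & $p_1=p_2$ & certified, or all & $\Theta(1/\varepsilon)$ & $\Theta(\sqrt{c_b})$\\
\bottomrule
\end{tabular}
\end{center}
All upper bounds are attained by stable policies. In (i) and (iii), these policies have a positive margin.
\end{thm}

The last assertion shows that (i) is the same for the strict and the non-strict criterion. As an example, Xie et al.\ simulate two servers at utilization $0.8$ with fault probabilities $0.9$ and $0.1$. For $a>25/36$, the criterion raises the excess cost of that system from order $\log c_b$ to order $c_b^{5/13}$.

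The lower bound in (i) rests on an inequality that holds for any routing rule.

\begin{prop}\label{prop:vol}
Suppose that a routing rule has $S(x)\ge0$ whenever $|x|>L$, where $L\ge0$. Then
\begin{equation}\label{eq:vol}
\nu(|x|\le R)\le C\,d^LR^d\,\nu(0)\qquad\text{for all }R\ge1,
\end{equation}
where $C$ depends only on $n,\lambda,\mu$. Under \eqref{eq:range}, every protecting policy with this property has $\EE\ge c\,(c_bd^{-L})^{1/(1+d)}$.
\end{prop}

To reach the cost in Theorem~\ref{thm:cost}(ii), one must therefore waive the criterion up to a radius of order $\log c_b$. Our construction for (ii) shows that such a radius suffices. The next result shows that a different smooth homogeneous Lyapunov function cannot reach that cost either.

\begin{prop}\label{prop:other}
Let $V$ be positive, $C^2$ and homogeneous of degree $k>0$ on $\mathbb R_{\ge0}^n\setminus\{0\}$, with $V(0)=0$, and let $K\ge0$. There are $c,\delta>0$, depending also on $V$ and $K$, such that under \eqref{eq:range} every policy with $\LL V(x)\le K|x|^{k-2}$ for all $x\ne0$ has $\EE\ge c\,c_b^{\delta}$.
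\end{prop}

With a suitable $K$, this covers the requirement that $\LL V\le0$ outside a fixed finite set. We now turn to stability.

\begin{thm}[What the criterion guarantees]\label{thm:stab}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item If $\lambda\le2\mu$, every certified policy is recurrent.
\item If $p_1>p_2$, there is an unstable policy with $S(x)>0$ for all $x\ne0$. It is transient if $\lambda>2\mu$.
\item If $p_1>p_2$ and $\gamma c_b>a\lambda$, every stability-constrained optimal policy is unstable. It is recurrent if and only if $\lambda\le2\mu$.
\end{enumerate}
\end{thm}

By (ii), Theorem~1(i) of Xie et al.\ (2023) needs the additional hypothesis of a positive margin. Their proof is valid under that hypothesis, but strict inequality at each of infinitely many states does not imply it.

The following subsections prove these results, except for Theorem~\ref{thm:cost}(iii) and Proposition~\ref{prop:other}, which are proved in the appendices.

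\subsection{Lower bounds}\label{sec:lower}

We first express the protecting frequency through the wasted capacity of server~1. Let
\[
w(x)=\lambda(1-u(x))s_1(x)+\mu\one\{x_1=0\},\qquad y(x)=\max_{i\ge2}x_i .
\]
Then $\LL x_1=w-\omega(b-b_0)$. By balance and the definition of $w$,
\begin{equation}\label{eq:flow}
\omega(\av b-b_0)=\av w-\gamma\av{x_1},\qquad
\mu\one\{x=0\}\le w\le(\lambda+\mu)\one\{x_1\le y\}.
\end{equation}
Under \eqref{eq:range}, it follows that
\begin{equation}\label{eq:sand}
(1-\eta)N+\frac{c_b}{\omega}\av w\ \le\ \EE\ \le\ N+\frac{c_b}{\omega}\av w .
\end{equation}
Balance for $|x|$ gives $\lambda\le(\mu+\gamma)N$. Since $\gamma\le\lambda$ under \eqref{eq:range}, we have $N\ge\frac12$ there. For any routing rule, balance for $\one\{|x|>k\}$ gives $\mu\,\nu(|x|=k+1)\le\lambda\,\nu(|x|=k)$. Hence
\begin{equation}\label{eq:level}
\nu(|x|\le k)\le C\,d^k\,\nu(0)\qquad(k\ge0).
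\end{equation}
Our task is to replace this exponential growth by polynomial growth. Define
\[
Z=\frac12\sum_ix_i(x_i+1),\qquad T=\frac16\sum_ix_i(x_i+1)(2x_i+1),\qquad r=\sqrt Z .
\]
Then $r\le|x|\le\sqrt{2n}\,r$ and $T=O(r^3)$. An arrival to queue $i$ changes $(Z,T)$ by $(x_i+1,(x_i+1)^2)$, and a departure changes it by $(-x_i,-x_i^2)$. Let $\Gamma=\sum_i\lambda_i(x_i+1)^2+\mu\sum_ix_i^2$ be the rate-weighted sum of the squared jumps of $Z$. For every routing rule,
\begin{equation}\label{eq:id}
\LL Z=\lambda-S,\qquad \Gamma-\LL T=4\mu Z-2\mu|x| .
\end{equation}
Informally, $\LL T$ averages out, so that $Z$ has drift at most $\lambda$ and variance rate about $4\mu Z$. These are the coefficients of a squared Bessel process of dimension $d$, run at speed $\mu$. The next lemma is the rigorous statement that we use.

For $R\in[1,\infty]$ and $j\in\{0,1\}$, let $F_j(0)=0$, and for $x\ne0$ let
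\[
\psi_j(z)=\frac{z^{-(d+j)/2}}{1+z/R^2},\qquad
F_j(x)=\int_1^{Z}\psi_j(z)\,dz-\frac12\psi_j'(Z)\,T,\qquad
\sigma=\frac{Z}{R^2+Z}.
\]
Below, $\psi_j$ and its derivatives are evaluated at $Z$. In particular, $\psi_1=\psi_0/r$.

\begin{lem}\label{lem:gen}
There are $C_0$ and $r_1$, depending only on $n,\lambda,\mu$, such that for every routing rule, every $R$ and $j$, and every state with $r\ge r_1$,
\[
\big|\LL F_j+(S+j\mu+2\mu\sigma)\psi_j\big|\le C_0(1+|S|)\,\psi_j/r .
\]
\end{lem}

\noindent\emph{Proof.} Write $\psi=\psi_j$. By the Leibniz rule, $|z^k\psi^{(k)}(z)|\le C\psi(z)$ for $k\le3$, uniformly in $R$. Also, $\psi$ varies by a bounded factor on $[Z/2,2Z]$. The jumps of $Z$ and $T$ are $O(r)$ and $O(r^2)$, and the total jump rate is bounded. For large $r$, Taylor's theorem gives
\[
\LL\int_1^Z\psi=\psi\,\LL Z+\tfrac12\psi'\,\Gamma+O(\psi/r).
\]
Expanding the increment of a product gives
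\begin{align*}
\LL(\psi'T)&=\psi'\,\LL T+T\big(\psi''\,\LL Z+O(\psi r^{-4})\big)+O(\psi r^{-3}\cdot r^2)\\
&=\psi'\,\LL T+O\big((1+|S|)\psi/r\big).
\end{align*}
By \eqref{eq:id} and $\psi'|x|=O(\psi/r)$,
\[
\LL F_j=(\lambda-S)\psi+2\mu Z\psi'+O\big((1+|S|)\psi/r\big).
\]
Finally, $2\mu Z\psi'=-(\lambda+j\mu+2\mu\sigma)\psi$. \hfill$\square$\\

Enlarge $r_1$ so that $C_0/r_1\le\min(1,\mu/2)$, and set $A=2(C_0+n\mu)/\mu$. At states with $r\ge r_1$ and $S\ge0$, the lemma yields
\begin{equation}\label{eq:F}
-2(S+\mu\sigma)\psi_0-C_0\psi_1\le\LL F_0\le-2\mu\sigma\psi_0+C_0\psi_1,
\qquad \LL F_1\le-\tfrac{\mu}{2}\psi_1 .
\end{equation}

\noindent\emph{Proof of Proposition~\ref{prop:vol}.} Let $F=F_0+AF_1$. By \eqref{eq:F},
\begin{equation}\label{eq:super}
\LL F\le-2\mu\sigma\psi_0\qquad\text{if }r\ge r_1\text{ and }S\ge0 .
\end{equation}
At every other state, $\LL F+2\mu\sigma\psi_0\le C$ uniformly in $R$, where $\sigma\psi_0:=0$ at the origin. For $r\ge r_1$, this follows from Lemma~\ref{lem:gen} and $|S|\psi_0=O(r^{1-d})$. For $r<r_1$, it holds because $F$ is bounded on each finite set, uniformly in $R$.

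For $R<\infty$, the function $F$ is bounded. Also $F\ge0=F(0)$, because $\psi_j'<0$ and $Z\ge1$ for $x\ne0$. Balance therefore gives $\av{\LL F}\ge0$. Together with \eqref{eq:level}, this yields
\[
\av{\sigma\psi_0}\le C\,\nu\big(|x|\le L+\sqrt{2n}\,r_1\big)\le C\,d^L\nu(0).
\]
On the shell $R/2<r\le R$ we have $\sigma\psi_0\ge R^{-d}/10$, so the shell has mass at most $Cd^LR^d\nu(0)$. Sum this bound over those radii $R,R/2,R/4,\dots$ that are at least~$1$, and add the origin. Since $r\le|x|$, this proves \eqref{eq:vol}.

Now assume \eqref{eq:range} and take $R=2N\ge1$. Markov's inequality gives $\nu(|x|\le R)\ge\frac12$. By \eqref{eq:vol} and \eqref{eq:flow},
\begin{equation}\label{eq:wlow}
\av w\ge\mu\,\nu(0)\ge c\,d^{-L}N^{-d}.
\end{equation}
Then \eqref{eq:sand} gives $\EE\ge c\,(N+c_bd^{-L}N^{-d})\ge c\,(c_bd^{-L})^{1/(1+d)}$. \hfill$\square$\\

\noindent\emph{Proof of the lower bounds in Theorem~\ref{thm:cost}(i)--(ii).} For $\gamma=0$, the condition $\av b\le b_0+\varepsilon$ is equivalent to $\av w\le\omega\varepsilon$ by \eqref{eq:flow}. Part (i) thus follows from \eqref{eq:wlow} and Proposition~\ref{prop:vol} with $L=0$. For an arbitrary policy, using \eqref{eq:level} in place of \eqref{eq:vol} gives $\av w\ge c\,d^{-2N}$. With $N\ge\frac12$ and \eqref{eq:sand}, this gives both lower bounds in (ii). \hfill$\square$\\

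\noindent\emph{Proof of Theorem~\ref{thm:stab}(i).} Take $R=\infty$. For $d\le2$, we have $F\ge\int_1^Zz^{-d/2}dz\to\infty$. By \eqref{eq:super}, $\LL F\le0$ outside a finite set, so the system is recurrent. \hfill$\square$

\subsection{Matching policies}\label{sec:upper}

In this subsection and the next, $p_1>p_2$. Fix $0<u_-<u_0<u_+<a$, with $u_\pm$ so close to $u_0$ that
\[
\mu':=\max\Big\{\lambda u_+p_2,\ \frac{\lambda(1-u_-p_1)}{n-1}\Big\}<\mu .
\]
This is possible because at $u_\pm=u_0$ the two terms equal $\mu p_2/p_1$ and $(\lambda-\mu)/(n-1)$.

If $u(x)\in[u_-,u_+]$ and $g\ge0$ is non-decreasing, then
\begin{equation}\label{eq:others}
\sum_{i\ge2}\lambda_i(x)g(x_i)\le\mu'\sum_{i\ge2}g(x_i).
\end{equation}
Indeed, the numbers $\mu'-\lambda up_i$ for $i\ge2$ are non-negative and sum to at least $\lambda(1-u)$. Hence $\sum_{i\ge2}(\mu'-\lambda up_i)g(x_i)\ge\lambda(1-u)g(x_{\min})$, which gives \eqref{eq:others}. The same argument over all $n$ queues gives a bound also used by Xie et al., valid for every $p$ and $u$:
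\begin{equation}\label{eq:static}
S(x)\ge\big(\mu-\max\{\lambda u(x)p_1,\ \lambda/n\}\big)|x| .
\end{equation}

Choose $\tau>0$ with $\mu e^{-\tau}>\mu'$. Let $Y=\sum_{i\ge2}e^{\tau x_i}\ge1$ and $4\kappa=(e^\tau-1)(\mu e^{-\tau}-\mu')$. By \eqref{eq:others},
\begin{equation}\label{eq:Y}
\LL Y\le-4\kappa Y+n\mu\qquad\text{wherever }u(x)\in[u_-,u_+].
\end{equation}

Let $\bar u(x)$ be the largest $u\in[0,a]$ for which \eqref{eq:S} is non-negative. A policy is certified exactly when $u\le\bar u$. By \eqref{eq:static}, $\bar u\ge u_0$. By \eqref{eq:S},
\begin{equation}\label{eq:ubar}
\bar u(x)\to u_0\qquad\text{as }x_1\to\infty\text{ and }y/x_1\to0 .
\end{equation}
Define the \emph{tube} $\mathcal T_m=\{x:x_1\ge m,\ y\le\sqrt{x_1}\}$. For large $m$, we have $\bar u<u_+$ on $\mathcal T_m$, and the choice $u=\bar u$ gives $S=0$ there.

We need a test function whose drift has the opposite sign to that in \eqref{eq:super}. With $R=\infty$ in $F_0$ and $F_1$, let $G(0)=0$ and
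\[
G=F_0-AF_1-Yr^{-d-1}\qquad(x\ne0).
\]

\begin{lem}\label{lem:sub}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item We have $G\le C|x|$ and $|G|\le C(|x|+Y)$. There is $r_2$ such that, at every state with $r\ge r_2$, $u\in[u_-,u_+]$ and $S\ge0$,
\[
\LL G\ge2r^{-d-1}(\kappa Y-rS).
\]
\item For every $m\ge1$, there is a function $H$ with $0\le H\le C|x|$ that vanishes outside $\mathcal T_m$, is positive at some state $x^\circ=m^\circ e_1$, and is bounded if $d>2$. Under every policy, $\LL H\ge\LL G$ where $H>0$, and $\LL H\ge0$ where $H=0$.
\end{enumerate}
\end{lem}

\noindent\emph{Proof.} (a) By definition,
\begin{equation}\label{eq:G}
G=\Phi(r)+O(r^{1-d})-Yr^{-d-1},\qquad
\Phi(r):=\int_1^{r^2}\big(z^{-d/2}-Az^{-(d+1)/2}\big)\,dz .
\end{equation}
Since $d>1$, we have $|\Phi(r)|\le Cr$, which gives the growth bounds. A jump changes $r$ by $O(1)$ and multiplies $Y$ by at most $e^\tau$. So for large $r$, \eqref{eq:Y} gives
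\[
\LL(Yr^{-d-1})=r^{-d-1}\big(\LL Y+O(Y/r)\big)\le r^{-d-1}(-2\kappa Y+n\mu).
\]
Combining this with \eqref{eq:F}, in which now $\sigma=0$, we obtain
\[
\LL G\ge-2Sr^{-d}+\big(2\kappa Y+A\mu/2-C_0-n\mu\big)r^{-d-1}.
\]
The constant terms cancel by the choice of $A$.

(b) By \eqref{eq:G}, $G(ke_1)\to\Phi(\infty)$ as $k\to\infty$. This limit is $+\infty$ if $d\le2$. If $d>2$, it is finite and $\Phi(\infty)-\Phi(r)\sim2r^{2-d}/(d-2)$. In both cases, $G(x)<\Phi(\infty)$ at all states with sufficiently large $r$.

Take $r_0$ large. Choose a real number $g_0$ with $\min\{0,\Phi(\infty)-1\}\le g_0<\Phi(\infty)$ such that $G\le g_0$ on the finite set $\{r_0/2\le r\le r_0\}$. Define
\[
H=(G-g_0)^+\,\one\{r>r_0\}.
\]
Then $H\le C|x|$, $H$ is bounded if $d>2$, and $H(ke_1)>0$ for large $k$. If $H(x)>0$, then \eqref{eq:G} forces $Y\le Cr^{d+2}$, with $C$ independent of $r_0$. Hence $y=O(\log r)$, and $x\in\mathcal T_m$ once $r_0$ is large enough.

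At a state with $H>0$, we have $H=G-g_0$. Its neighbors have $r\ge r_0/2$, so they satisfy $H\ge G-g_0$. Thus $\LL H\ge\LL G$ there. A state with $H=0$ is a minimum of $H$, so $\LL H\ge0$ there. \hfill$\square$\\

\noindent\emph{Proof of the upper bounds in Theorem~\ref{thm:cost}(i).} The policy stays just inside the constraint near the first axis until the number of jobs exceeds $M$. For $M\in[1,\infty]$ and $\zeta=(1+|x|)^{-3}$, let
\begin{equation}\label{eq:policy}
u_M(x)=\begin{cases}(1-\zeta)\min\{\bar u(x),u_+\}+\zeta u_-,&|x|\le M,\\ u_-,&|x|>M.\end{cases}
\end{equation}
Then $u_M\in[u_-,u_+]$. The slack is affine in $u$, and it is at least $c|x|$ at $u=u_-$ by \eqref{eq:static}. Hence $S>0$ for $x\ne0$, and $S\ge c|x|$ for $|x|>M$.

Let $M<\infty$. The policy then has a positive margin. By comparison, applied to \eqref{eq:id} and \eqref{eq:Y}, it is stable and satisfies
\begin{equation}\label{eq:mom}
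\av S\le\lambda,\qquad N\le CM,\qquad \av Y\le C .
\end{equation}

Fix a large $m$, and consider states with $|x|\le M$. In $\mathcal T_m$ we have $rS\le\mu|x|^2\zeta=O(1/r)$. Outside $\mathcal T_m$ and for large $r$, we have $y\ge c\sqrt r$, so $rS\le\mu|x|^2=o(Y)$. In both cases, $rS\le\kappa Y/2$ for large $r$. For states with $|x|>M$, we have $r^{-d}\le CM^{-d}$. Lemma~\ref{lem:sub}(a) therefore gives $r_3$, independent of $M$, such that
\begin{equation}\label{eq:LG}
\LL G\ge\kappa Yr^{-d-1}-CM^{-d}S\qquad(r\ge r_3).
\end{equation}

Take $H$ from Lemma~\ref{lem:sub}(b), for a tube contained in $\{r\ge r_3\}$. Neither $H$ nor $x^\circ$ depends on $M$. Then $\LL H\ge c\,\one\{x=x^\circ\}-CM^{-d}S$ everywhere. Balance and \eqref{eq:mom} give
\[
\nu(x^\circ)\le C(M^{-d}+\gamma M).
\]
Balance for the indicator of $(k+1)e_1$ gives $(\gamma+\lambda+n\mu)\,\nu((k+1)e_1)\ge\lambda u_-p_1\,\nu(ke_1)$. Hence $\nu(0)\le C\nu(x^\circ)$, and \eqref{eq:level} gives $\nu(r<r_3)\le C(M^{-d}+\gamma M)$.

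Next, $G$ is integrable by \eqref{eq:mom}. Balance for $G$ and \eqref{eq:LG} give
\[
\kappa\av{Yr^{-d-1}\one\{r\ge r_3\}}\le\gamma\av G+C\nu(r<r_3)+CM^{-d}\av S\le C(M^{-d}+\gamma M).
\]
If $x_1\le y$ and $x\neq0$, then $Y\ge e^{\tau|x|/n}$, so $Yr^{-d-1}\ge c$. By \eqref{eq:flow}, we conclude that
\[
\av w\le C(M^{-d}+\gamma M).
\]
For $\gamma=0$, the choice $M=C\varepsilon^{-1/d}$ proves the bound on $N^*(\varepsilon)$. Since $\gamma c_b\le\omega$, \eqref{eq:sand} gives $\EE\le C(M+c_bM^{-d})$. The choice $M=c_b^{1/(1+d)}$ proves the bound on $\EE^*$. \hfill$\square$\\

\noindent\emph{Proof of the upper bounds in Theorem~\ref{thm:cost}(ii).} For an integer $M\ge1$, take $u=u_+$ if $x_1<2M$ and $u=u_-$ otherwise. Using \eqref{eq:others} in the first case and \eqref{eq:static} in the second, we get $S\ge c|x|-CM$. In particular, the criterion holds outside a radius $O(M)$. By comparison, the policy is stable, $N\le CM$ and $\av Y\le C$.

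Let $\varrho=u_0/u_+<1$. For $k<2M$, balance for $\one\{x_1>k\}$ gives
\[
\lambda u_+p_1\,\nu(x_1=k)\le\mu\,\nu(x_1=k+1)+\gamma .
\]
By iteration, $\nu(x_1=k)\le\varrho^{2M-k}+C\gamma$. Also $\nu(y>M)\le e^{-\tau M}\av Y$. Thus
\[
\av w\le C\big(\nu(x_1\le M)+\nu(y>M)\big)\le C(e^{-cM}+\gamma M).
\]
Taking $M=\lceil C\log(1/\varepsilon)\rceil$ or $M=\lceil C\log c_b\rceil$ completes the proof. \hfill$\square$

\subsection{Instability of the constrained optimum}

\begin{lem}\label{lem:unst}
Suppose that a policy satisfies $u\in[u_-,u_+]$ and $0\le rS\le\kappa/2$ on some tube $\mathcal T_m$. Then it is unstable, and it is transient if $d>2$.
\end{lem}

\noindent\emph{Proof.} Enlarge $m$ so that $r\ge r_2$ on $\mathcal T_m$. By Lemma~\ref{lem:sub}, $\LL H\ge0$ everywhere and $\LL H(x^\circ)>0$.

The state $x^\circ$ is reachable from $0$. To see this, consider a run of arrivals in which each job joins queue~1 if this has positive rate, and otherwise joins a shortest queue. In the latter case $u=0$, so every step has positive rate. Along this run $x_1\to\infty$, and departures then lead to $x^\circ$.

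If the policy were stable, its stationary distribution would charge $x^\circ$ and make $H$ integrable. This contradicts $\av{\LL H}=0$. If $d>2$, then $H(X(t))$ is a bounded submartingale with $H(0)=0$. Optional stopping gives
\[
\mathbb P_{x^\circ}(X\text{ never visits }0)\ge H(x^\circ)/\sup H>0 .
\]
Hence the system is transient. \hfill$\square$\\

\noindent\emph{Proof of Theorem~\ref{thm:stab}(ii).} Policy \eqref{eq:policy} with $M=\infty$ has $S>0$ for $x\ne0$, and $rS=O(1/r)$ on the tube. Lemma~\ref{lem:unst} applies. \hfill$\square$\\

\noindent\emph{Proof of Theorem~\ref{thm:stab}(iii).} Let $\hat J$ be the optimal cost over certified policies, and let $\LL_u$ be the generator under action $u$. The rates are bounded, the action sets are compact, and the costs grow linearly. By standard theory (Guo and Hern\'andez-Lerma, 2009), an optimal policy exists, and each optimal policy attains at every state the minimum in
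\begin{equation}\label{eq:HJB}
\gamma\hat J(x)=\min_{0\le u\le\bar u(x)}\big\{|x|+c_b(1-u/a)+\LL_u\hat J(x)\big\}.
\end{equation}
The coefficient of $u$ is $\lambda\Delta\hat J(x)-c_b/a$, where $\Delta f(x):=\sum_i(p_i-s_i(x))f(x+e_i)$. We show that it is negative far along the tube.

Let $J_0$ be the cost of the constant policy $u_0$, which is certified. Couple two copies of this policy, started at $x$ and $x+e_i$. Give them common arrivals, faults and service clocks, and break ties at each arrival by a common uniformly random priority order. Then the second state always equals the first plus either zero or a unit vector. Therefore
\begin{equation}\label{eq:couple}
0\le J_0(x+e_i)-J_0(x)\le1/\gamma .
\end{equation}
So $q:=c_b/a-\lambda\Delta J_0$ satisfies $0<c_b/a-\lambda/\gamma\le q\le2c_b/a$.

For every action $u$, we have $|x|+c_b(1-u/a)+\LL_uJ_0-\gamma J_0=-(u-u_0)q$. By Dynkin's formula, every policy satisfies
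\[
J(x;b)=J_0(x)-\mathbb E_x\int_0^\infty e^{-\gamma t}\big(u(X(t))-u_0\big)\,q(X(t))\,dt .
\]
Consequently, with the supremum taken over certified policies,
\[
0\le J_0(x)-\hat J(x)\le\frac{2c_b}{a}\sup\ \mathbb E_x\int_0^\infty e^{-\gamma t}\big(\bar u(X(t))-u_0\big)\,dt .
\]
Under any policy, the number of jumps by time $t$ is dominated by a Poisson variable with mean $(\lambda+n\mu)t$. By \eqref{eq:ubar} and dominated convergence, the right side tends to $0$ as $x_1\to\infty$ and $y/x_1\to0$.

It follows that $\Delta\hat J-\Delta J_0\to0$ along the tube. For large $m$, the coefficient of $u$ in \eqref{eq:HJB} is thus negative on $\mathcal T_m$. Every optimal policy has $u=\bar u\in[u_0,u_+]$ and $S=0$ there. Lemma~\ref{lem:unst} and part (i) finish the proof. \hfill$\square$

\section{Certified defense against security failures}\label{sec:sec}

Xie et al.\ (2023) also propose stability-constrained best responses to a given attacking strategy. The same exponent appears already for constant strategies.

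\begin{thm}[Constrained best responses]\label{thm:sec}
Suppose that the attacker uses a constant attacking probability $a$ with $a\lambda>\mu$. Then Theorem~\ref{thm:cost}(i)--(ii), Theorem~\ref{thm:stab} and Propositions~\ref{prop:vol}--\ref{prop:other} hold for defending policies, with $p_1=1$ and $p_2=0$.
\end{thm}

Here $\omega=a\lambda$, so the two regimes meet. For $\gamma c_b\le\eta a\lambda$, the constrained best response has excess cost $\Theta(c_b^{\mu/(\lambda+\mu)})$. For $\gamma c_b>a\lambda$, it is unstable.\\

\noindent\emph{Proof of Theorem~\ref{thm:sec}.} In Section~\ref{sec:rel}, read $x_1$ as $x_{\max}$ and $x_2,\dots,x_n$ as the remaining coordinates. The test functions $Z,T,Y,F_j,G,H$ are then symmetric, so their drifts do not depend on how ties are broken. At any given state, the arrival rates may thus be taken to be those of the reliability model with $p=(1,0,\dots,0)$.

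Lemma~\ref{lem:gen}, \eqref{eq:vol}, \eqref{eq:level} and the volume bound in Appendix~\ref{app:other} hold for every routing rule. The remaining arguments are affected only because the longest queue can change at a jump. This matters in four places.

\emph{Flow balance.} We have $\LL x_{\max}=w-\omega(b-b_0)$, where now
\[
w=\lambda(1-u)\one\{x_{\max}=x_{\min}\}+\mu\one\{\text{the longest queue is not unique}\}.
\]
This function satisfies the bounds in \eqref{eq:flow}.

\emph{The other queues.} Now $Y=\min_k\sum_{i\ne k}e^{\tau x_i}$. After a jump, $Y$ is at most the value it would have if the labels were kept. Hence \eqref{eq:Y} holds, and a jump multiplies $Y$ by at most $e^\tau$.

\emph{Level crossings and reachability.} The maximum increases at rate at least $\lambda u$ and decreases at rate at most $\mu$, which is all that the proof of Theorem~\ref{thm:cost}(ii) uses. Under \eqref{eq:policy}, each step from $0$ to $x^\circ$ along the axis has rate at least $\lambda u_-/n$, so again $\nu(0)\le C\nu(x^\circ)$. Under any policy, a run of arrivals followed by departures reaches a permutation of $x^\circ$. This suffices in Lemma~\ref{lem:unst}, because $H$ is symmetric.

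\emph{Coupling.} To prove \eqref{eq:couple}, sort both states and attach the service clocks to ranks. Adding a job at a given rank, serving at a given rank, and sorting all preserve the coordinatewise order. None of them increases the difference in total jobs. Finally, define $\Delta f$ with the uniform distribution on the longest queues in place of $p$.

With these substitutions, the proofs apply as written. \hfill$\square$

\section{Concluding Remarks}\label{sec:end}

When failures overload a uniquely favored queue, the quadratic criterion preserves the minimum protecting frequency, but it turns a logarithmic backlog into a power law with exponent $\mu/\lambda$. Our results suggest two changes to the design: enforce the criterion with a positive margin, and enforce it only outside a radius of order $\log c_b$.

Several questions remain: 1) the leading constants, and their dependence on $n$ and on the utilization; 2) the window $a\lambda p_1\le\gamma c_b\le a\lambda$, which Theorems~\ref{thm:cost} and~\ref{thm:stab}(iii) do not cover; and 3) constrained best responses to state-dependent attacks.

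\section*{References}
\begin{itemize}[label={},leftmargin=1.5em,itemindent=-1.5em,itemsep=1pt]
\item Berry, R. A. and Gallager, R. G. (2002). Communication over fading channels with delay constraints. \emph{IEEE Transactions on Information Theory}, 48(5).
\item Georgiou, N. and Wade, A. R. (2014). Non-homogeneous random walks on a semi-infinite strip. arXiv:1402.2558.
\item Guo, X. and Hern\'andez-Lerma, O. (2009). \emph{Continuous-Time Markov Decision Processes}. Springer.
\item Kushner, H. J. (1984). \emph{Approximation and Weak Convergence Methods for Random Processes}. MIT Press.
\item Lamperti, J. (1960). Criteria for the recurrence or transience of stochastic process I. \emph{Journal of Mathematical Analysis and Applications}, 1.
\item Menshikov, M., Popov, S. and Wade, A. (2016). \emph{Non-homogeneous Random Walks}. Cambridge University Press.
\item Meyn, S. P. and Tweedie, R. L. (1993). Stability of Markovian processes III: Foster--Lyapunov criteria for continuous-time processes. \emph{Advances in Applied Probability}, 25(3).
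\item Neely, M. J. (2006). Super-fast delay tradeoffs for utility optimal fair scheduling in wireless networks. \emph{IEEE Journal on Selected Areas in Communications}, 24(8).
\item Qu, T. and Varma, S. M. (2026). Efficiency--reward trade-off in queues with dynamic arrivals. arXiv:2602.00351.
\item Xie, Q., Wang, J. and Jin, L. (2023). Cost-aware defense for parallel server systems against reliability and security failures. arXiv:2301.11530.
\item Zanon, M., Gros, S. and Palladino, M. (2022). Stability-constrained Markov decision processes using MPC. \emph{Automatica}, 143. arXiv:2102.01383.
\item Zhan, Y. and Jin, L. (2024). Minimax least-square policy iteration for cost-aware defense of traffic routing against unknown threats. arXiv:2404.05008.
\item Zhan, Y. and Jin, L. (2025). Learning-based cost-aware defense of parallel server systems against malicious attacks. arXiv:2507.12975.
\end{itemize}

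\appendix
\section{Appendices}

\subsection{Proof of Theorem~\ref{thm:cost}(iii)}
For the upper bounds, take the constant policy $b=b_0+(1-b_0)\varepsilon$ with $\varepsilon\in(0,1)$. By \eqref{eq:static}, $S\ge c\varepsilon|x|$. The policy thus has a positive margin, and comparison gives stability and $N\le C/\varepsilon$. Taking $\varepsilon=c_b^{-1/2}$ gives $\EE\le C\sqrt{c_b}$.

For the lower bounds, consider any policy and let $w_j=\lambda(1-u)s_j+\mu\one\{x_j=0\}$ for $j=1,2$. Since $p_1=p_2$, the identity in \eqref{eq:flow} and the bounds \eqref{eq:sand} hold for each of the two queues. The difference $\xi=x_1-x_2$ has drift $w_1-w_2$. Its total jump rate is at least $\mu\one\{x_1>0\}\ge\mu-w_1$.

Let $R=2N\ge1$ and $f(\xi)=\sqrt{R^2+\xi^2}-R$. This function is convex, with $|f'|\le1$ and $0\le f\le|\xi|$, and $f''\ge c/R$ on $[-2R,2R]$. Hence
\[
\LL f\ge-(w_1+w_2)+\frac cR(\mu-w_1)\one\{|\xi|\le R\}.
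\]
Since $\nu(|\xi|\le R)\ge\frac12$, balance gives
\[
1/N\le C\big(\av{w_1+w_2}+\gamma N\big).
\]
If $\gamma=0$ and $\av b\le b_0+\varepsilon$, then $\av{w_j}\le\omega\varepsilon$, so $N\ge c/\varepsilon$. Under \eqref{eq:range}, multiplying by $c_b$ and using \eqref{eq:sand} gives $c_b/N\le C\EE$. Also $N\le C\EE$. Therefore $\EE^2\ge c\,c_b$. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:other}}\label{app:other}
In this proof, constants may also depend on $V$ and $K$. The function $U=V^{2/k}$ is homogeneous of degree two. It is of order $|x|^2$, and its Hessian is bounded. Let $v(x)$ be the drift vector of $X$ at $x$.

For large $|x|$, Taylor's theorem gives $\LL V=\nabla V\cdot v+O(|x|^{k-2})$, so $\nabla V\cdot v\le C|x|^{k-2}$. Hence, for some $C_1>0$,
\[
\LL U=\tfrac2kV^{2/k-1}\,\nabla V\cdot v+O(1)\le C_1 .
\]
By Euler's identity $\sum_ix_i\partial_iU=2U$, some non-empty queue $i$ has $\partial_iU\ge2U/|x|$. A departure from that queue lowers $U$ by at least $c|x|$ when $|x|$ is large. The rate-weighted sum of the squared jumps of $U$ is therefore at least $c_1U$, for some $c_1>0$.

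Let $D=4(C_1+1)/c_1$. For $1\le R<\infty$, define
\[
\psi(z)=\frac{z^{-D/2}}{1+z/R^2},\qquad F=\int_1^{\max(U,1)}\psi(z)\,dz,\qquad\sigma=\frac{U}{R^2+U}.
\]
Then $U\psi'(U)=-(D/2+\sigma)\psi(U)$. Outside a finite set that depends neither on $R$ nor on the policy, Taylor's theorem gives
\[
\LL F\le\psi(U)\Big(C_1-\frac{c_1}{2}\Big(\frac D2+\sigma\Big)+O(1/|x|)\Big)\le-\frac{c_1}{2}\,\sigma\,\psi(U).
\]
On that finite set, $\LL F\le C$ uniformly in $R$. The function $F$ is bounded and $F\ge0=F(0)$, so $\av{\LL F}\ge0$. By \eqref{eq:level}, it follows that $\nu(R^2/4<U\le R^2)\le CR^D\nu(0)$.

Sum over dyadic shells, and apply \eqref{eq:level} to the finite set $\{U\le1\}$. This gives the volume bound $\nu(|x|\le R)\le CR^D\nu(0)$. As in \eqref{eq:wlow}, we obtain $\av w\ge cN^{-D}$. Then \eqref{eq:sand} proves the claim with $\delta=1/(1+D)$. \hfill$\square$

\end{document}
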